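# Learning the Tikhonov Parameter from Optimal Parameters Alone: The Exact Price of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to learn a parameter choice rule is to label past data with their optimal regularization parameters and to regress on the labels. We ask what the labels guarantee about the reconstruction error when they are not concentrated. Their conditional mean guarantees nothing. However, an explicit average of the labels, measured by chords of the regularization path, has at most 4 times the mean squared error of the best parameter choice rule, for every operator, prior and noise. The constant 4 is optimal. Among rules that do not use the operator, the conditional median is optimal, with constant $3+2\sqrt2$. For condition numbers at most $\kappa$, the optimal constant is $4-\Theta(\kappa^{-1/5})$. We also give an algorithm that sees only data and labels and competes with any $J$ given rules with factor $4+\varepsilon$. Its remainder is of order $(\log J)/(\varepsilon n)$, whatever the dimension and the conditioning.

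**Keywords:** Tikhonov regularization, parameter choice rule, supervised learning, oracle inequalities, metric distortion.

## 1. Introduction

Let $Y=AX+\eta$ be a noisy linear measurement of an unknown vector $X$. Tikhonov regularization estimates $X$ by minimizing
$$\|Az-Y\|^2+\alpha\|z\|^2,$$
and its success depends on the choice of $\alpha$ (Engl et al., 1996). The optimal value $\alpha^*$, whose solution is nearest to $X$, cannot be computed from $Y$.

De Vito, Fornasier and Naumova (2016) proposed to treat $\alpha^*$ as a label. Past examples provide pairs $(Y_i,\alpha_i^*)$, and the target is the regression function
$$\mathcal R(Y)=\mathbb E[\alpha^*\mid Y].$$
They point out two obstacles: the labels may fail to concentrate given $Y$, and $\mathcal R$ is a function of many variables. They avoid both by assuming that $X$ lies in a low-dimensional subspace. The estimator they then analyze comes from the principal components of the $Y_i$ and does not use the labels. Regression on the labels themselves has since been carried out with neural networks by Afkham, Chung and Chung (2021).

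This leaves a question that does not seem to have been asked. *If the labels are not concentrated, does their distribution still determine a good parameter?* A label locates the minimum of an error curve, but it does not report the height of the curve there or anywhere else.

In this paper we show that the answer is yes, and we determine the loss exactly. The *price* of a rule is the worst ratio between its conditional mean squared error and that of the best parameter, chosen with full knowledge of the law of $(X,Y)$.

| Statistic of the labels | Price | Optimality |
|---|---|---|
| mean, on any fixed scale | $\infty$ | |
| median | $3+2\sqrt2$ | best among rules that do not use $A$ |
| balanced parameter, defined in (2) | $4$ | best among all rules based on labels |

Rules are deterministic throughout. If the condition number of $A$ is at most $\kappa$, the best price is $4-\Theta(\kappa^{-1/5})$. The balanced parameter also leads to a learning algorithm whose guarantee does not involve the dimension.

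Earlier guarantees are of three kinds.

- **The true solutions are available for training.** Then one can minimize the reconstruction error directly (Alberti et al., 2021; Chirinos-Rodríguez et al., 2023). These results do not cover regression on parameters.
- **The noise is Gaussian with known variance.** Then oracle inequalities for ordered smoothers apply (Kneip, 1994; Bellec and Yang, 2019). We use the same monotonicity of the Tikhonov filter, but no noise model.
- **Voters in a metric space report preferred candidates** (Anshelevich et al., 2018; Feldman et al., 2016). Our price is a *distortion* in their sense, with possible solutions as voters and regularized solutions as candidates. The closest result is due to Anshelevich and Zhu (2018). They show that top choices and known candidate positions give the optimal factor 3 for sums of distances. For squared errors their argument gives 9. Our smaller constants come from the geometry of the Tikhonov path. From this literature we borrow the idea of the median voter, and the use of an almost indifferent voter in lower bounds.

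Section 2 fixes the setting and Section 3 proves the upper bounds. Section 4 gives examples showing that they are sharp. Section 5 treats the condition number, and Section 6 treats learning from finitely many labels. Section 7 lists open questions. Two technical lemmas are proved in the appendices.

## 2. Setting

The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ refer to positive absolute constants, which may change from line to line.

**Assumption 1.** The $m\times d$ matrix $A$ is injective, with singular values $1=\sigma_1\ge\dots\ge\sigma_d>0$ and right singular vectors $v_i$. The pair $(X,Y)$ has an arbitrary joint law with $\mathbb E\|X\|^2<\infty$.

The condition number is $\kappa(A)=1/\sigma_d$.

### 2.1 The regularization path

Fix a datum $y$. We assume $A^\dagger y\ne0$, since otherwise all regularized solutions vanish. Following De Vito et al. (2016), we use the parameter $t=1/(1+\alpha)\in[0,1]$. The regularized solution is
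$$Z^t=t\,(tA^TA+(1-t)I)^{-1}A^Ty=\sum_i f(\tau-\theta_i)\,c_iv_i,\qquad f(r)=\frac1{1+e^{-r}},\tag{1}$$
where $\tau=\log\frac t{1-t}$, $\theta_i=-\log\sigma_i^2$ and $c_i=\langle A^\dagger y,v_i\rangle$. After dropping zero terms and changing signs of the $v_i$, we may assume $c_i>0$.

We call *path* any translate of a curve given by the sum in (1), with real $\theta_i$, positive $c_i$ and orthonormal $v_i$. Its *width* is $\max\theta_i-\min\theta_i$. The Tikhonov path has width at most $2\log\kappa(A)$.

**Lemma 1.** Every path has the following properties.

a) If $a\le b$ and $a'\le b'$, then $\langle Z^b-Z^a,Z^{b'}-Z^{a'}\rangle\ge0$.

b) The path run backwards is a path. Every subarc is, after an increasing change of parameter, a path of no larger width.

c) If $o\le a<s\le b$ and $p=Z^s-Z^a$, then
$$\langle Z^a-Z^o,Z^b-Z^s\rangle\,\|p\|^2\le\langle Z^a-Z^o,p\rangle\,\langle p,Z^b-Z^s\rangle .$$

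The proof is in Appendix A.

### 2.2 Rules based on labels

The *label* of a vector $x$ is the smallest minimizer of $t\mapsto\|Z^t-x\|$. The way ties are broken will play no role.

Let $\rho$ be the conditional law of $X$ given $Y=y$. Let $T$ be the label of $X\sim\rho$, and let $\mu$ be the law of $T$. Put
$$\mathcal E(t)=\mathbb E_\rho\|Z^t-X\|^2 .$$

**Definition 2.** A *label rule* is a map $(A,y,\mu)\mapsto s\in[0,1]$. Its *price* is the least $R\in[1,\infty]$ such that $\mathcal E(s)\le R\min_t\mathcal E(t)$ for all $A$, all $y$ and all $\rho$ with finite second moment.

By integration over $Y$, a rule of price $R$ is within a factor $R$ of every parameter choice rule, including those that know the prior and the noise. A comparison with the oracle $T$ itself is impossible, because its error is zero whenever $\rho$ is carried by the path.

Define the signed chord and its mean by
$$\Delta(s,t)=\operatorname{sign}(s-t)\,\|Z^s-Z^t\|,\qquad \beta(s)=\int\Delta(s,t)\,d\mu(t).$$
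By Lemma 1a and the injectivity of $t\mapsto Z^t$, both are strictly increasing in $s$. They are continuous, and $\beta(0)\le0\le\beta(1)$. The *balanced parameter* is the unique solution of
$$\beta(t_{\rm bal})=0.\tag{2}$$

## 3. Oracle inequalities

The main tool is an identity whose remainder is a sum of nonnegative terms.

**Lemma 3.** Let $x$ have label $T$, let $s,o\in[0,1]$, and put $P=Z^o-Z^s$, $Q=Z^T-Z^s$. Then
$$\|x-Z^s\|^2=4\|x-Z^o\|^2+\tfrac43\Delta(s,o)\Delta(s,T)-N(x;s,o),\tag{3}$$
where
$$N=2\big(\|x-Z^o\|^2-\|x-Z^T\|^2\big)+3\big\|x-Z^s-\tfrac23(P+Q)\big\|^2+\tfrac23\big(\|P\|-\|Q\|\big)^2+\tfrac83G .$$
Here $G=\|P\|\|Q\|-\langle P,Q\rangle$ if $(o-s)(T-s)>0$, and $G=-\langle P,Q\rangle$ otherwise. All four terms of $N$ are nonnegative.

*Proof.* Completing the square in $x-Z^s$ gives
$$2\|x-Z^o\|^2+2\|x-Z^T\|^2-\|x-Z^s\|^2=3\big\|x-Z^s-\tfrac23(P+Q)\big\|^2+\gamma,\tag{4}$$
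with $\gamma=\frac23(\|P\|^2+\|Q\|^2)-\frac83\langle P,Q\rangle$.

The product $\Delta(s,o)\Delta(s,T)$ equals $\|P\|\|Q\|$ in the first case and $-\|P\|\|Q\|$ in the second. In both cases
$$\gamma+\tfrac43\Delta(s,o)\Delta(s,T)=\tfrac23(\|P\|-\|Q\|)^2+\tfrac83G,\tag{5}$$
and (3) follows.

The first term of $N$ is nonnegative because $T$ is the label of $x$. Finally, $G\ge0$ by the Cauchy–Schwarz inequality in the first case and by Lemma 1a in the second. ∎

**Theorem 4.** For every $s\in[0,1]$,
$$\sqrt{\mathcal E(s)}\le2\min_t\sqrt{\mathcal E(t)}+\tfrac43|\beta(s)|.$$
In particular, $\mathcal E(t_{\rm bal})\le4\min_t\mathcal E(t)$.

*Proof.* Let $o$ minimize $\mathcal E$. Taking expectations in (3) gives
$$\mathcal E(s)-4\mathcal E(o)\le\tfrac43\|Z^s-Z^o\|\,|\beta(s)|.$$
Factor the left side as a difference of squares, and use $\|Z^s-Z^o\|\le\sqrt{\mathcal E(s)}+2\sqrt{\mathcal E(o)}$. ∎

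**Remark 5.** The function $\mathcal L_y(s,t)=\int_t^s\Delta(r,t)\,dr$ is nonnegative and strictly convex in $s$. Its mean under $\mu$ has derivative $\beta$. So a regression method trained with the loss $\mathcal L_{Y_i}(s,T_i)$ has $t_{\rm bal}$ as its population target. For $A=I$ this loss is $\frac12\|y\|^2(s-t)^2$.

The median needs no information on $A$ and is only slightly worse.

**Theorem 6.** Let $0<\epsilon\le\frac12$, and suppose that $\mu([0,s])\ge\epsilon$ and $\mu([s,1])\ge\epsilon$. Then
$$\mathcal E(s)\le\frac{(1+\sqrt{1-\epsilon})^2}{\epsilon}\,\min_t\mathcal E(t).$$
In particular, a median of $\mu$ has price at most $3+2\sqrt2$.

*Proof.* Fix $o\ne s$. Translate and dilate so that $Z^o=0$ and $z=Z^s$ is a unit vector. For $r\ge2$,
$$\|x-z\|^2-(1+r)\|x\|^2=1+\tfrac1r-r\|x+z/r\|^2\le1+\tfrac1r .$$

With probability at least $\epsilon$, the point $s$ lies in the closed interval between $o$ and $T$. In that case Lemma 1a gives $\langle Z^T,z\rangle\ge1$, so $v=\|Z^T\|\ge1$. Moreover $\|x-Z^T\|\le\|x\|$ gives $\langle x,Z^T\rangle\ge v^2/2$. Therefore
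$$\|x+z/r\|\ge\frac v2+\frac1{rv}\ge\frac12+\frac1r,$$
and the bound $1+1/r$ improves to $-r/4$. Hence
$$\mathcal E(s)-(1+r)\mathcal E(o)\le(1-\epsilon)(1+1/r)-\epsilon r/4 .$$
Put $k=\sqrt{1-\epsilon}$. The right side vanishes for $r=2k/(1-k)\ge2$, and then $1+r=(1+k)^2/\epsilon$. ∎

**Remark 7.** These proofs use only continuity and Lemma 1a, provided any zero of $\beta$ is accepted in (2). They therefore apply in any Hilbert space to a continuous family whose coordinates in some orthonormal basis are monotone. This includes wavelet soft thresholding.

## 4. Extremal examples

### 4.1 The conditional mean

**Proposition 8.**

a) Let $X$ be a nondegenerate Gaussian vector on a subspace $\mathcal V\neq\{0\}$, and let $\eta$ be independent Gaussian white noise of any positive level. Then $\mathcal R(Y)=+\infty$ almost surely.

b) For every continuous strictly increasing $\phi:(0,\infty)\to\mathbb R$, the rule $\phi^{-1}(\mathbb E[\phi(\alpha^*)\mid Y])$ has infinite price. This holds even if $\alpha^*$ takes only two values, both in $(0,\infty)$.

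*Proof.* a) Write $Z^t=t\zeta_t$, where $\zeta_t$ is continuous and nonzero on $[0,1]$ and $\zeta_0=A^Ty$. Then
$$\|x-Z^t\|^2-\|x\|^2=t\big(t\|\zeta_t\|^2-2\langle x,\zeta_t\rangle\big).$$
For almost every $y$ there is $e\in\mathcal V$ with $\langle e,\zeta_0\rangle>0$. If $x=-\epsilon e$ with $\epsilon>0$ small, the bracket is positive on all of $[0,1]$. It stays positive for nearby $x$. Since $\rho$ has full support in $\mathcal V$, the label $t=0$, that is $\alpha^*=\infty$, has positive conditional probability.

b) Take $A=\operatorname{diag}(1,\sqrt\lambda)$ and $y=Ae_2$, so that the path is $\frac\lambda{\lambda+\alpha}e_2$. Let $X$ be the point of the path with $\alpha=\lambda$ with probability $1-\epsilon$, and the point with $\alpha=\alpha'$ otherwise. Then $\min\mathcal E\le\epsilon/4$.

If $\phi(0+)=-\infty$, take $\lambda=1$ and $\alpha'\to0$. The selected solution tends to $e_2$. If $\phi(0+)$ is finite, take $\alpha'=1$ and $\lambda\to0$. The selected parameter has a positive limit, so the selected solution tends to $0$.

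In both cases the limiting error is at least $(1-\epsilon)/4$. Now let $\epsilon\to0$. ∎

This does not affect the error bounds of De Vito et al. (2016), which compare their estimator with the optimal parameter and not with its mean.

### 4.2 Paths with almost tied endpoints

Let $\theta$ be a symmetric random variable with finitely many values, the largest being $\omega$. Identify $\mathbb R^d$ with $L^2$ of its law. Let $A$ be multiplication by $e^{-(\theta+\omega)/2}$, and let $y=A\mathbf 1$.

Then $\kappa(A)=e^\omega$, and the path runs from $0$ to $\mathbf 1$ through the points
$$z_\tau=f(\tau-\theta),\qquad\tau=-\log\alpha-\omega .$$
The *reflection* $x(\theta)\mapsto1-x(-\theta)$ is an isometry that sends $z_\tau$ to $z_{-\tau}$. Put
$$F(\tau)=\langle z_\tau,\mathbf 1\rangle,\qquad K(\tau)=F'(\tau)=\langle z_\tau,\mathbf 1-z_\tau\rangle .$$
Then $\|z_\tau\|^2=F-K$ and $\|\mathbf 1-z_\tau\|^2=1-F-K$. Our examples will satisfy, for a small $\delta>0$,
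$$\mathbb P(\theta=\omega)\ge\delta,\qquad1-F(\omega)\lesssim\delta.\tag{6}$$

**Lemma 9.** Assume (6). Let $0\le x\le1$ satisfy $\|x\|=\|x-\mathbf 1\|$ and $\|x-z_\tau\|^2\ge\|x\|^2-C\delta$ for all $\tau$. Then there are vectors $x^-$ and $x^+$ whose unique nearest points on the path are $0$ and $\mathbf 1$, respectively, and
$$\|x^\pm-z_\tau\|^2=\|x-z_\tau\|^2+O(\delta)\quad\text{uniformly in }\tau .$$

*Proof.* Let
$$H(\tau)=\|x-z_\tau\|^2-\|x-\mathbf 1\|^2=\|\mathbf 1-z_\tau\|^2-2\langle\mathbf 1-x,\mathbf 1-z_\tau\rangle.$$
We claim that $H(\tau)\ge-C_1\delta f(\omega-\tau)$ for a constant $C_1$. For $\tau\le\omega$ this follows from the hypothesis. For $\tau\ge\omega$ we have $f(\theta-\tau)\le e^{\theta-\tau}\le4f(\theta-\omega)f(\omega-\tau)$, so
$$H(\tau)\ge-2(1-F(\tau))\ge-8(1-F(\omega))f(\omega-\tau).$$

Set $x^+=x+C_1\mathbf 1_{\{\theta=\omega\}}$. This increases $H(\tau)$ by at least $2C_1\delta f(\omega-\tau)$, making it positive for all $\tau<\infty$. Squared distances to the path change by $O(\delta)$, because $\mathbb P(\theta=\omega)\le2(1-F(\omega))$. The reflected construction gives $x^-$. ∎

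In the next two proofs, $\mu$ is the uniform law on the labels $\{0,1\}$.

**Theorem 10.** Every label rule that depends only on $(y,\mu)$ has price at least $3+2\sqrt2$.

*Proof.* Let $\theta$ be uniform on $d$ symmetric points with unit spacing, and let $\delta=1/d$. Summing geometric series gives $K\le4\delta$ and (6). The constant $x=\frac12$ satisfies $\|x-z_\tau\|^2=\frac14-K(\tau)$, so Lemma 9 applies.

Let $\rho_0$ be uniform on $\{-a\mathbf 1,x^+\}$, where $a=(\sqrt2-1)/2$. Its labels have law $\mu$, and
$$\frac{\mathcal E(1)}{\mathcal E(0)}=\frac{(1+a)^2+\frac14}{a^2+\frac14}+O(\delta)=3+2\sqrt2+O(\delta).$$
For the reflected law $\rho_1$, the same formula gives $\mathcal E(0)/\mathcal E(1)$.

Now use the matrix $\operatorname{diag}(1,\epsilon A)$ and the datum $(0,y)$, and dilate both laws by $1/\epsilon$. The path becomes $z_\tau/\epsilon$, with $\tau=-\log\alpha-\omega+2\log\epsilon$. The rule returns the same $s$ for every $\epsilon$.

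If $s=1$, use $\rho_0$. If $s<1$, the selected $\tau$ tends to $-\infty$ as $\epsilon\to0$, and we use $\rho_1$. Finally let $d\to\infty$. ∎

For rules that know $A$, we use a spectrum designed to keep the condition number small. Let $g(D)=D/2-D^2/4$ for $0\le D\le\frac12$.

**Lemma 11.** For $0<\delta<\frac14$ there is a symmetric variable $\theta$ with finitely many values, all nonzero, that satisfies (6), $e^\omega\lesssim\delta^{-5}$ and
$$K\le\min\Big\{\frac F3,\ \frac{1-F}3,\ g\big(|F-\tfrac12|\big)\Big\}+C\delta\quad\text{for all }\tau.\tag{7}$$

The proof is in Appendix B.

**Theorem 12.** For all small $\delta$, every label rule has price at least $4-C\delta$ on matrices with $\kappa(A)\le C\delta^{-5}$. Hence the balanced parameter has price exactly 4, and no label rule has a smaller price.

*Proof.* Take $\theta$ from Lemma 11. Given $\mu$, the rule selects a point $z=z_\nu$. By reflection we may assume $\nu\in[0,\infty]$. Put
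$$\chi=\mathbf 1_{\{\theta>0\}},\qquad D=F(\nu)-\tfrac12,\qquad x_0=-\tfrac13z,\qquad x=\tfrac13(2-z+2D\chi).$$
The unique nearest point to $x_0$ on the path is $0$. Also $0\le x\le1$ and $\langle x,\mathbf 1\rangle=\frac12$, so $\|x\|=\|x-\mathbf 1\|\ge\frac12$.

We check the remaining hypothesis of Lemma 9. Since $F(0)=\frac12$, (7) gives $K(0)\lesssim\delta$. Moreover, $\langle\chi,z_0\rangle$ and $\langle\mathbf 1-\chi,\mathbf 1-z_0\rangle$ are at most $2K(0)$.

For $\tau\le0$,
$$\|x-z_\tau\|^2-\|x\|^2=\tfrac13F(\tau)-K(\tau)-\tfrac23\langle\mathbf 1-z+2D\chi,z_\tau\rangle\ge-C\delta,$$
by (7) and $z_\tau\le z_0\le z$.

For $\tau\ge0$,
$$\|x-z_\tau\|^2-\|x-\mathbf 1\|^2=\tfrac13(1-F(\tau))-K(\tau)-\tfrac23\langle z-2D\chi,\mathbf 1-z_\tau\rangle .$$
The set $\{\theta<0\}$ contributes at most $2K(0)$ to the last inner product. The functions $z$ and $\mathbf 1-z_\tau$ are oppositely monotone in $\theta$. By Chebyshev's sum inequality, $\{\theta>0\}$ contributes at most
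$$2\langle\chi,z-2D\rangle\langle\chi,\mathbf 1-z_\tau\rangle=2\langle\mathbf 1-\chi,\mathbf 1-z\rangle\langle\chi,\mathbf 1-z_\tau\rangle\le2K(0).$$
By (7), the difference of squared distances is again at least $-C\delta$. So Lemma 9 applies to $x$.

For every vector $w$ we have $\|z-w\|^2-4\|w\|^2=\frac43\|z\|^2-3\|w+z/3\|^2$. Therefore
$$\begin{aligned}\|z-x_0\|^2+\|z-x\|^2-4\big(\|x_0\|^2+\|x\|^2\big)&=\tfrac83\|z\|^2-\tfrac43\|\mathbf 1+D\chi\|^2\\&=\tfrac83\big(g(D)-K(\nu)\big)\ge-C\delta .\end{aligned}\tag{8}$$

Let $\rho$ be uniform on $\{x_0,x^+\}$. Its labels have law $\mu$, and $\mathcal E(0)\ge\frac18-C\delta$. By (8), the selected parameter has error at least $4\mathcal E(0)-C\delta$. ∎

**Remark 13.** Each law $\rho$ in Theorems 10 and 12 has two atoms. It is the posterior at $y$ under independent Gaussian white noise of level $\sigma$, if the prior weights are proportional to $\rho(\{x\})e^{\|y-Ax\|^2/2\sigma^2}$. So the lower bounds on the *conditional* error hold with Gaussian noise and solutions in a plane.

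For the error *averaged* over $Y$, they hold in the class of Assumption 1, by taking $Y$ constant. They do not restrict methods that use information beyond $(A,y,\mu)$.

## 5. The role of the condition number

Let $R(\kappa)$ be the infimum of the prices of label rules when $A$ is restricted by $\kappa(A)\le\kappa$.

**Theorem 14.** For all $\kappa\ge1$,
$$4-C\kappa^{-1/5}\le R(\kappa)\le4-c\,\kappa^{-1/5}.$$

The proof shows that a price close to 4 forces a subarc of the path to obey bounds like (7), and that such an arc has large width.

*Proof.* The lower bound follows from Theorem 12, after enlarging $C$ to cover bounded $\kappa$.

For the upper bound, fix $A,y,\mu$ and let $\delta$ be smaller than a suitable absolute constant. Say that $o$ *beats* $s$ if $\mathcal E(s)>(4-\delta)\mathcal E(o)$ for some $\rho$ whose labels have law $\mu$. We prove:
$$\text{if every }s\in[0,1]\text{ is beaten, then }\kappa(A)\gtrsim\delta^{-5}.$$
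For $\delta=c\kappa^{-1/5}$ with $c$ small, some $s$ is then unbeaten, and the rule selects it.

If $o$ beats $s$, the triangle inequality gives $\|Z^s-Z^o\|\ge(\sqrt3-1)\sqrt{\mathcal E(o)}$. Hence
$$4\mathcal E(o)-\mathcal E(s)\le2\delta\|Z^s-Z^o\|^2.\tag{9}$$

*Step 1: the labels form two clusters.* The parameters beaten by a smaller one form an open subset of $[0,1]$ containing $1$. Those beaten by a larger one form an open subset containing $0$. These sets cover $[0,1]$, so they meet. Thus some $s_0$ is beaten by $a<s_0$ under a law $\rho_a$, and by $b>s_0$ under a law $\rho_b$.

Translate and dilate so that $Z^a=0$ and $\|Z^b\|=1$. Put $p=Z^{s_0}$ and $q=Z^b-p$, so that $\|p\|,\|q\|\le1\le\|p\|+\|q\|$. By (3) and (9),
$$0\le\mathbb E_{\rho_a}N(X;s_0,a)\le2\delta\|p\|^2+\tfrac43\|p\|\beta(s_0),$$
$$0\le\mathbb E_{\rho_b}N(X;s_0,b)\le2\delta\|q\|^2-\tfrac43\|q\|\beta(s_0).$$
So $|\beta(s_0)|\le\frac32\delta$, and both expectations are at most $4\delta$.

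Let $V=\|Z^T-p\|$. The third term of $N$ gives
$$\mathbb E(V-\|p\|)^2+\mathbb E(V-\|q\|)^2\lesssim\delta .$$
It follows that $\|p\|-\|q\|=O(\sqrt\delta)$, that $\|p\|\ge\frac13$, and that $\mathbb P(T=s_0)\lesssim\delta$. Also
$$\beta(s_0)=\|p\|\big(\mathbb P(T<s_0)-\mathbb P(T>s_0)\big)+O(\sqrt\delta),$$
so both probabilities are $\frac12+O(\sqrt\delta)$.

When $o$ and $T$ are on the same side of $s$, the last two terms of $N$ sum to at least $\frac23\|P-Q\|^2$. Hence
$$\mathbb E\big[\|Z^T\|^2;\,T<s_0\big]+\mathbb E\big[\|Z^T-Z^b\|^2;\,T>s_0\big]\lesssim\delta .$$

By Markov's inequality under $\rho_a$, there is a vector $x$ with label $b'>s_0$ such that $N(x;s_0,a)+\|Z^{b'}-Z^b\|^2\lesssim\delta$. Replace $b$ by $b'$, dilate by $1+O(\sqrt\delta)$ so that $u=Z^b$ is again a unit vector, and redefine $p$ and $q$ accordingly. We no longer need $b$ to beat $s_0$.

The preceding estimates and the four terms of $N(x;s_0,a)$ give
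$$\begin{gathered}|\beta(s_0)|\lesssim\delta,\qquad\mathbb EZ^T=\tfrac12u+O(\sqrt\delta),\qquad\mathbb E\|Z^T\|^2\lesssim1,\\ \langle p,q\rangle\lesssim\delta,\qquad\|p\|-\|q\|=O(\sqrt\delta),\qquad x=\tfrac13p+\tfrac23q+O(\sqrt\delta),\\ \max\{\|x\|^2,\|x-u\|^2\}\le\min_t\|x-Z^t\|^2+C\delta .\end{gathered}\tag{10}$$
These statements are invariant under the symmetry that reverses the parameter and applies $z\mapsto u-z$, which exchanges $p$ and $q$.

For $t\in[a,b]$, define
$$F(t)=\langle Z^t,u\rangle,\qquad K(t)=\langle Z^t,u-Z^t\rangle=F(t)-\|Z^t\|^2\ge0 .$$
By (10), $F(s_0)=\frac12+O(\sqrt\delta)$ and $K(s_0)\lesssim\delta$.

*Step 2: a bound near the endpoints.* We have $x=\frac13u+\frac13q+O(\sqrt\delta)$, $\langle q,Z^t\rangle\ge0$ and $\|Z^t\|\le\sqrt F$. So (10) gives
$$-C\delta\le\|x-Z^t\|^2-\|x\|^2\le\tfrac13F-K+C\sqrt{\delta F}.$$
Using the symmetry as well, we obtain on $[a,b]$
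$$K\le\tfrac13\big(\sqrt F+C\sqrt\delta\big)^2,\qquad K\le\tfrac13\big(\sqrt{1-F}+C\sqrt\delta\big)^2.\tag{11}$$

*Step 3: a bound near the middle.* With $\gamma$ as in (4), set
$$\Gamma(s,o)=\mathbb E\gamma=\mathbb E\|Z^o-Z^T\|^2-\tfrac13\mathbb E\|Z^o+Z^T-2Z^s\|^2 .$$
This depends on $\rho$ only through $\mu$. By (4) and (5),
$$-\tfrac43\Delta(s,o)\beta(s)\le\Gamma(s,o)\le4\mathcal E(o)-\mathcal E(s).$$

Let $s\in[s_0,b]$, let $o$ beat $s$, and put $\ell=\|Z^s-Z^o\|$. By (9) and (10),
$$\tfrac23\ell^2-C\ell\le\Gamma(s,o)\le2\delta\ell^2.$$
So $\ell\lesssim1$ and $\|Z^o\|\lesssim1$. It follows that $\Gamma(s,o)\le C\delta$ and $\Gamma(s_0,o)\ge-C\delta$. Subtracting, and writing $z=Z^s-p$, we get
$$\|Z^s\|^2-\|p\|^2\ge\langle Z^o,z\rangle+\langle\mathbb EZ^T,z\rangle-C\delta.\tag{12}$$

Let $D=F(s)-F(s_0)=\langle u,z\rangle$. Lemma 1a gives $D\ge\|z\|^2$. We estimate the three terms of (12).

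- The left side equals $D-K(s)+K(s_0)$.
- By (10), $\langle\mathbb EZ^T,z\rangle\ge D/2-C\sqrt{\delta D}$.
- If $o\ge a$, then $\langle Z^o,z\rangle\ge0$. If $o<a$, parts a and c of Lemma 1 give
$$\langle-Z^o,z\rangle\le\langle-Z^o,q\rangle\le\frac{\langle-Z^o,p\rangle\langle p,q\rangle}{\|p\|^2}\lesssim\delta .$$

Hence $K(s)\le D/2+C\sqrt{\delta D}+C\delta$. By symmetry, on all of $[a,b]$,
$$K\le\tfrac12\big(\sqrt{|F-F(s_0)|}+C\sqrt\delta\big)^2.\tag{13}$$

*Step 4: the width of the arc.* By Lemma 1b, the arc $[a,b]$ has the form (1), with a new parameter $\tau$, new values $\theta_i$, and width at most $2\log\kappa(A)$. In this parameter $dF/d\tau=K>0$.

At $\tau_-=\min\theta_i-\log2$, all factors $f(\tau_--\theta_i)$ are at most $\frac13$, so $K\ge\frac23F$. By (11), $F\le C_1\delta$ there. In the same way, $1-F\le C_1\delta$ at $\tau_+=\max\theta_i+\log2$. Therefore
$$2\log\kappa(A)+2\log2\ge\tau_+-\tau_-\ge\int_{C_1\delta}^{1-C_1\delta}\frac{dF}K .$$

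Restrict the integral to the four disjoint ranges in which $F$, $1-F$, $F-F(s_0)$ or $F(s_0)-F$ lies in $[C_1\delta,\frac15]$. By (11) and (13), it is at least
$$(3+3+2+2)\int_{C_1\delta}^{1/5}\frac{dr}{(\sqrt r+C\sqrt\delta)^2}\ge10\int_{C_1\delta}^{1/5}\Big(\frac1r-\frac{2C\sqrt\delta}{r^{3/2}}\Big)dr\ge10\log\frac1\delta-C' .$$
Thus $\kappa(A)\gtrsim\delta^{-5}$. ∎

## 6. Learning from finitely many labels

Estimating $\mu$ at every datum is unrealistic in high dimension. It is also unnecessary if the aim is to compete with given rules $t_1,\dots,t_J:\mathbb R^m\to[0,1]$. These may be constants on a grid, classical heuristic rules or trained networks.

Suppose that $\|X_i\|\le B$. First replace $t_j(y)$ by $0$ whenever $\|Z^{t_j(y)}(y)\|>2B$. This can only reduce its error, from more than $B$ to at most $B$.

Fix $0<\varepsilon\le1$, put $\lambda=\varepsilon/(64B^2)$, and start with weights $w_j=1/J$. Let $\Delta_i$ be the signed chord for the datum $Y_i$. Round $i$ has two steps.

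1. Receive $Y_i$ and output the solution $s_i$ of $\sum_jw_j\Delta_i(s,t_j(Y_i))=0$. If the path is a single point, take $s_i=0$.
2. Receive the label $T_i$ and multiply each $w_j$ by $1+\lambda e_{ij}$, where
$$e_{ij}=\Delta_i(s_i,t_j(Y_i))\,\Delta_i(s_i,T_i).$$

The update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007), and step 1 enforces the orthogonality condition of Blackwell (1956). The algorithm never sees $X_i$ or any reconstruction error.

**Theorem 15.** For every sequence $(X_i,Y_i)$ with $\|X_i\|\le B$,
$$\sum_{i=1}^n\|Z^{s_i}(Y_i)-X_i\|^2\le(4+\varepsilon)\min_j\sum_{i=1}^n\|Z^{t_j(Y_i)}(Y_i)-X_i\|^2+\frac{103B^2\log J}\varepsilon .$$
No deterministic algorithm that sees only the data and past labels satisfies such a bound for all $A$ with a factor $R<4$ and a remainder $o(n)$, even for $J=2$.

*Proof.* The solutions with parameters $t_j(Y_i)$ have norm at most $2B$. So does $Z^{T_i}$, because $\|Z^{T_i}-X_i\|\le\|X_i\|$. So does $Z^{s_i}$, because $s_i\le\max_jt_j(Y_i)$ and $\|Z^t\|$ increases with $t$. By Lemma 1a, all chords between these points have length at most $2B$. Hence $|\lambda e_{ij}|\le\frac1{16}$.

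By step 1, $\sum_jw_je_{ij}=0$. The weights therefore remain a probability vector, and
$$\sum_i\log(1+\lambda e_{ij})\le\log J .$$

Let $S$ and $S_j$ be the total squared errors of the algorithm and of rule $j$. Then
$$\sum_ie_{ij}^2\le4B^2\sum_i\Delta_i(s_i,t_j(Y_i))^2\le8B^2(S+S_j).$$
Using (3) and $\log(1+r)\ge r-r^2$ for $|r|\le\frac12$, we obtain
$$S-4S_j\le\frac43\sum_ie_{ij}\le\frac{256B^2\log J}{3\varepsilon}+\frac\varepsilon6(S+S_j).$$
Rearranging proves the bound.

For the lower bound, take $A$ and $y$ from Theorem 12, with $Y_i=y$, $t_1\equiv0$ and $t_2\equiv1$. We build two sequences $X_i$ and $X_i'$ with the same labels.

If the algorithm selects $z=z_\nu$ with $\nu\ge0$, set $X_i=x_0$ and $X_i'=x^-$, in the notation of that proof and Lemma 9. Both have label $0$. If $\nu<0$, use the reflected construction and exchange the two sequences. Both vectors then have label $1$. For small $\delta$, all these vectors have norm at most $2$.

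In either case, (8) and $\|x\|=\|x-\mathbf 1\|\ge\frac12$ give
$$\|z-X_i\|^2+\|z-X_i'\|^2\ge(4-C\delta)\big(\|X_i\|^2+\|X_i'-\mathbf 1\|^2\big),$$
and the last bracket is at least $\frac15$.

The algorithm behaves identically on both sequences. Apply the supposed bound to the first with $t_1$ and to the second with $t_2$, and add. Letting $n\to\infty$ gives $R\ge4-C\delta$, and $\delta$ is arbitrary. ∎

Suppose now that the pairs are independent copies of $(X,Y)$. Let $\widehat t_n(\cdot)$ be the rule of step 1, with the weights of a uniformly chosen round. The weights of round $i$ are independent of $(X_i,Y_i)$, so taking expectations gives
$$\mathbb E\|Z^{\widehat t_n(Y)}-X\|^2\le(4+\varepsilon)\min_j\mathbb E\|Z^{t_j(Y)}-X\|^2+\frac{103B^2\log J}{\varepsilon n}.$$
The remainder does not depend on $m$, $d$, $\sigma_d$ or the noise. We do not claim that 4 is optimal in this last statement, where the learner may use randomness.

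## 7. Conclusions and open directions

The distribution of the optimal parameters always determines a parameter whose root mean squared error is at most twice the best possible. Neither concentration nor low dimension is required. What matters is the statistic taken from the labels. Least squares regression on $\alpha^*$, on $t^*$ or on $\log\alpha^*$ has no such guarantee. Median regression has one, and the convex loss of Remark 5 has the best one.

Two questions remain open. The first is whether the constant for the averaged error improves when the noise is independent of $X$ but otherwise unknown. The second is the optimal price for methods such as total variation regularization, whose paths need not satisfy Lemma 1a.

## Appendix A. Geometry of the path

*Proof of Lemma 1.* Put $\lambda_i=e^{-\theta_i}$ and $\pi_t(\lambda)=t\lambda+1-t$. In the basis $(v_i)$,
$$(Z^b-Z^a)_i=\frac{(b-a)\lambda_ic_i}{\pi_a(\lambda_i)\pi_b(\lambda_i)} .$$
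This is nonnegative for $a\le b$, which proves a).

For $a\le b$, the derivative of $\log(\pi_b/\pi_a)$ with respect to $\log\lambda$ is $b\lambda/\pi_b-a\lambda/\pi_a\in[0,1]$. So $\log(\pi_b/\pi_a)$ is a nondecreasing 1-Lipschitz function of $\log\lambda$.

The claim about reversal in b) follows from $f(-r)=1-f(r)$. For $a<t<b$,
$$\frac{(Z^t-Z^a)_i}{(Z^b-Z^t)_i}=\frac{t-a}{b-t}\cdot\frac{\pi_b(\lambda_i)}{\pi_a(\lambda_i)} .$$
Hence the subarc is a path with parameter $\tau'=\log\frac{t-a}{b-t}$ and values $\theta_i'=-\log(\pi_b/\pi_a)(\lambda_i)$. By the Lipschitz bound, its width is no larger.

For c), the ratio $(Z^a-Z^o)_i/p_i$ is a nonnegative multiple of $(\pi_s/\pi_o)(\lambda_i)$, so it is nondecreasing in $\lambda_i$. The ratio $(Z^b-Z^s)_i/p_i$ is a nonnegative multiple of $(\pi_a/\pi_b)(\lambda_i)$, so it is nonincreasing. Apply Chebyshev's sum inequality with weights $p_i^2$. ∎

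## Appendix B. The extremal spectrum

*Proof of Lemma 11.* Let
$$\psi(w)=\min\big\{w/3,\ (1-w)/3,\ g(|w-\tfrac12|)+\delta\big\}.$$
The solution of $\Phi'=\psi(\Phi)$ with $\Phi(0)=\frac12$ is the distribution function of a continuous symmetric variable $\theta_0$.

Define $\omega$ by $\Phi(\omega)=1-\delta$. Since $1/g(D)=2/D+2/(2-D)$,
$$\omega=\int_{1/2}^{1-\delta}\frac{dw}{\psi(w)}\le\int_{1/2}^{1-\delta}\frac{3\,dw}{1-w}+1+\int_\delta^{1/2}\frac{dD}{g(D)}\le5\log\frac1\delta+C .$$

Let $\xi$ have distribution function $f$, so that $\mathbb Ee^{|\xi|/2}<\infty$. The functions $F_0(\tau)=\mathbb Ef(\tau-\theta_0)$ and $K_0=F_0'$ satisfy
$$F_0(\tau)=\mathbb E\,\Phi(\tau-\xi),\qquad K_0(\tau)=\mathbb E\,\psi(\Phi(\tau-\xi)).$$
This gives $K_0\le F_0/3$ and $K_0\le(1-F_0)/3$.

By Gronwall's inequality,
$$|\Phi(r)-\tfrac12|\le2\delta e^{|r|/2},\qquad1-\Phi(\omega-r)\le\delta e^{|r|/3}.$$
The second bound gives $1-F_0(\omega)\lesssim\delta$. For $\tau\ge0$, the first gives
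$$\mathbb E\big|\Phi(\tau-\xi)-\tfrac12\big|\le F_0(\tau)-\tfrac12+2\,\mathbb E\big(\tfrac12-\Phi(-\xi)\big)_+\le F_0(\tau)-\tfrac12+C\delta .$$
Since $g$ is concave, increasing and Lipschitz, Jensen's inequality yields $K_0\le g(|F_0-\frac12|)+C\delta$. The case $\tau\le0$ follows by symmetry.

Finally, obtain $\theta$ by clipping $\theta_0$ to $[-\omega,\omega]$ and rounding it away from zero to a finite symmetric grid of mesh at most $\delta$ containing $\pm\omega$. Then $\mathbb P(\theta=\omega)\ge\delta$. Clipping affects an event of probability $2\delta$, and $f$ and $f'$ are bounded and Lipschitz. Hence $F-F_0$ and $K-K_0$ are uniformly $O(\delta)$, which proves (6) and (7). ∎
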